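\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\Iter}{\textsc{Iter}}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\rt}{rt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{A Dichotomy for Exact Loop Acceleration\\ with a Fixed C-Finite Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To accelerate a loop exactly, one has to decide whether its guard holds $k$ times in a row. We classify this problem for every fixed integer update whose iterates are polynomials of bounded degree, which includes all affine updates. The input consists of the initial values, the number $k$ in binary, and the guard. Guards are Boolean combinations of inequations of a fixed degree in the variables and their iterates. A decidable condition on the eigenvalues of the update separates two cases. In the first, the exact number of iterations can be computed in polynomial time, and so non-termination from a given input is in P. In the second, the problem is coNP-hard. We also obtain one explicit linear loop, with nine variables and the guard $x_1 \geq 0$, whose non-terminating inputs form a coNP-hard set.
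\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Loop acceleration} summarizes $k$ iterations of a loop by a single transition. It has long been used for reachability (e.g., \cite{boigelot,finkel,kroening}), and Frohn and Giesl \cite{fg19} showed how to prove non-termination with it. The new values of the variables come from a closed form of the update. The difficult part is the guard, which has to hold before each of the $k$ iterations. In \cite{fg19}, this condition is replaced by tests at the first and the last iteration. That works for \emph{monotonic} guards. Other guards are strengthened, which may lose runs.

This raises the question of how far acceleration can go: For which updates can one tell efficiently, and without losing runs, whether $k$ iterations are possible? The classical answers concern definability in one logic, such as Presburger arithmetic \cite{boigelot,finkel}. We ask for polynomial time instead, so the answer does not depend on a formalism.

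We settle the question for all \emph{C-finite} updates, i.e., polynomial updates whose iterates have bounded degree. These have exponential polynomials as closed forms. Our contributions are:

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every fixed C-finite update and every fixed degree of the guards, the question is in P or coNP-hard, and one can decide which case holds (Thm.~\ref{thm:main}). Here, guards are Boolean combinations of inequations and belong to the input. In the first case, we also compute the exact runtime of the loop, which may be infinite, in polynomial time. For linear guards, this case covers almost all affine updates in every dimension.
\item We determine the updates that are tractable for each fixed degree. Unless P $=$ NP, they are those whose closed form has no irrational rotation, or only one independent irrational rotation and no polynomial factors in the loop counter. For all others, a single polynomial inequation causes hardness (Cor.~\ref{cor:all}).
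\item We give a linear loop with nine variables and the guard $x_1 \geq 0$ for which non-termination from a given input is coNP-hard (Cor.~\ref{cor:nine}). Here, update and guard are both fixed.
\end{enumerate}

The hard guards in (a) use disjunctions, or else one inequation of twice the degree. So (a) does not classify the updates with respect to conjunctions of linear inequations only.

Sect.~\ref{sec:prelim} fixes the setting and Sect.~\ref{sec:criterion} states the dichotomy. Its two halves are developed in Sect.~\ref{sec:tame} and \ref{sec:wild}, and Sect.~\ref{sec:conclusion} compares them with earlier work. The appendix contains the proofs.

\section{Preliminaries}
\label{sec:prelim}

An \emph{update} is a vector $\up \in \ZZ[\vect{x}]^d$ of polynomials in $\vect{x} = (x_1,\ldots,x_d)$, and $\up^n$ is its $n$-fold iterate. It is \emph{C-finite} if the degrees of all $\up^n$ are bounded.

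Let $\PP_1$ be the $\QQ$-span of $1$ and the components of all $\up^n$ with $n \geq 0$. Let $\PP_D$ be the span of all products of $D$ elements of $\PP_1$. For C-finite updates, these spaces have finite dimension. Every polynomial of degree at most $D$ is in $\PP_D$. For affine updates, $\PP_D$ contains nothing else.

A \emph{$D$-guard} $\varphi$ is a Boolean combination of inequations $p \geq 0$ with $p \in \PP_D$. As in \cite{fg19}, we write the corresponding loop as $\mathsf{f}(\vect{x}) \to \mathsf{f}(\up(\vect{x}))\ [\varphi]$. In that paper, a disjunction would be expressed by several transitions with the same update.

\begin{definition}[Runtime, \Iter]
For $\vect{x}_0 \in \ZZ^d$, the \emph{runtime} $\rt(\vect{x}_0,\varphi)$ is the least $n \in \NN$ such that $\up^n(\vect{x}_0)$ violates $\varphi$, and $\infty$ if there is none. The problem $\Iter(\up,D)$ asks, given $\vect{x}_0$, a $D$-guard $\varphi$, and $k \in \NN$, whether $\rt(\vect{x}_0,\varphi) \geq k$. All numbers are written in binary.
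\end{definition}

So $\Iter$ is the condition that the guard of an exactly accelerated transition expresses. It is also a non-termination problem for two consecutive loops. For $k \geq 0$, the program
\begin{center}
\begin{tabular}{l}
\textbf{while} $k > 0 \land \varphi$: $\;\vect{x} \leftarrow \up(\vect{x});\ k \leftarrow k-1$\\
\textbf{while} $k = 0$: \textbf{skip}
\end{tabular}
\end{center}
diverges from $(\vect{x}_0,k)$ iff $\rt(\vect{x}_0,\varphi) \geq k$.

The linear map $U(p) = p \circ \up$ sends $\PP_D$ to itself. Let $\chi_D \in \QQ[X]$ be its minimal polynomial. A sequence \emph{satisfies} a polynomial if it satisfies the linear recurrence with that characteristic polynomial. For $p \in \PP_D$, the sequence $n \mapsto p(\up^n(\vect{x}_0))$ satisfies $\chi_D$.

\begin{example}[Updates]
\label{ex:updates}
Consider
\begin{align*}
\up_1(x,y) &= (x-y,\ y+1),\\
\up_2(x,y,z) &= (x-2y,\ 2x+y,\ z+1),\\
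\up_3(x,y,z,w) &= (3x-4y,\ 4x+3y,\ 5z,\ z+5w).
\end{align*}
The first is from the leading example of \cite{fg19}, and $\chi_1 = (X-1)^3$. For $\up_2$, the roots of $\chi_1$ are $1 \pm 2i$ and the double root $1$. For $\up_3$, they are $1$, $3 \pm 4i$, and the double root $5$.
\end{example}

Conversely, every rational sequence that satisfies $\chi_D$ occurs.

\begin{lemma}[Realizing Sequences]
\label{lem:realize}
There is an $\vect{x}^* \in \ZZ^d$ such that every rational sequence that satisfies $\chi_D$ equals $n \mapsto p(\up^n(\vect{x}^*))$ for some $p \in \PP_D$. One obtains $p$ from the first $\deg \chi_D$ terms by a fixed linear map.
\end{lemma}

From now on, $\up$ is C-finite and $\up$ and $D$ are fixed. The constants in $O$, $\Omega$, $\Theta$, and $\poly$ may depend on them. For vectors, $|\cdot|$ is the maximum norm. The \emph{height} of an algebraic number is its logarithmic Weil height. It is positive except for $0$ and roots of unity. For algebraic numbers of bounded degree, arithmetic, comparisons, and approximations of their arguments take polynomial time (cf.\ \cite[Sect.~3]{ow14}). We also use the following results.

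\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \label{f:liouville} \emph{Liouville's inequality.} A non-zero algebraic number of degree $e$ and height $H$ has absolute value at least $\exp(-eH)$.
\item \label{f:baker} \emph{Baker's theorem} \cite{bw}. For all $s,e$ there is a $C$ with the following property. Let $z_1,\ldots,z_s \neq 0$ be algebraic of degree at most $e$, with heights at most $H_1,\ldots,H_s$, where $H_j \geq 1$. Let $b_j \in \ZZ$ with $|b_j| \leq B$, where $B \geq 2$. Then $|z_1^{b_1}\cdots z_s^{b_s} - 1|$ is zero or at least $\exp(-C H_1 \cdots H_s \log B)$.
\item \label{f:lattice} \emph{Lattices in fixed dimension $s$.} Integer linear programming takes polynomial time \cite{lenstra}. For a rational lattice, one can compute a \emph{reduced} basis in polynomial time \cite{lll}. The product of its lengths is $\Theta$ of the covolume, and its vectors have length $O(R)$ if the lattice has $s$ independent vectors of length at most $R$.
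\item \label{f:ma} \emph{Quadratic equations.} It is NP-hard to decide, for positive integers $\alpha,\beta,\kappa,B$, whether there are $a,b \in \ZZ$ with
\begin{equation}
\label{eq:ma}
\alpha a^2 + \beta b = \kappa \quad\text{and}\quad 1 \leq b \leq B.
\end{equation}
This is the theorem of Manders and Adleman \cite{ma}, with the range of $b$ made explicit.
\end{enumerate}

We call $\vect{\omega} \in \RR^r$ an \emph{angle vector} if $1,\omega_1,\ldots,\omega_r$ are linearly independent over $\QQ$ and all $e^{2\pi i \omega_j}$ are algebraic. Both halves of the dichotomy use the following standard consequence of \ref{f:baker}.

\begin{lemma}[Density]
\label{lem:density}
For every angle vector $\vect{\omega} \in \RR^r$ there is a $C \in \NN$ such that for all $0 < \eta \leq \frac12$, the box $[-\eta^{-C},\eta^{-C}] \times [-\eta,\eta]^r$ contains $r+1$ linearly independent vectors of the lattice
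\[
\{(n,\ n\vect{\omega} - \vect{m}) \mid n \in \ZZ,\ \vect{m} \in \ZZ^r\}.
\]
\end{lemma}

\section{Classifying Updates}
\label{sec:criterion}

\subsection{Tame and Wild Updates}

In late iterations, the sign of $p(\up^n(\vect{x}_0))$ is governed by the roots of largest modulus that occur in its closed form. As the sequence is rational, each root occurs together with all its Galois conjugates. So a root with a larger conjugate never governs the sign.

\begin{definition}[Tame, Wild]
\label{def:wild}
The \emph{direction} of a non-zero root $\lambda$ of $\chi_D$ is $\lambda/|\lambda|$. The root is
\begin{itemize}[leftmargin=*]
\item \emph{leading} if none of its Galois conjugates has larger modulus,
\item \emph{rotating} if its direction is not a root of unity, and
\item \emph{repeated} if it is a multiple root of $\chi_D$.
\end{itemize}
The update is \emph{$D$-wild} if there are leading roots $\lambda,\mu$ with $|\lambda| = |\mu|$ such that
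\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item \label{w:two} their directions are multiplicatively independent, or
\item \label{w:jordan} $\lambda$ is rotating and $\mu$ is repeated, where $\lambda = \mu$ is allowed.
\end{enumerate}
Otherwise, it is \emph{$D$-tame}.
\end{definition}

Intuitively, an update is wild if a single inequation can relate two independent angles, or an angle and the loop counter.

\begin{theorem}[Dichotomy]
\label{thm:main}
Fix a C-finite update $\up$ and $D \geq 1$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $\up$ is $D$-tame, then $\rt(\vect{x}_0,\varphi) \in \NN \cup \{\infty\}$ can be computed in polynomial time from $\vect{x}_0$ and a $D$-guard $\varphi$. In particular, $\Iter(\up,D)$ is in P.
\item If $\up$ is $D$-wild, then $\Iter(\up,D)$ is coNP-hard. Moreover, $\Iter(\up,2D)$ is coNP-hard for guards that consist of a single inequation. Both hold for one fixed $\vect{x}_0$.
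\end{enumerate}
Given a C-finite update and $D$, one can decide which case holds.
\end{theorem}

\begin{example}[Ex.~\ref{ex:updates} continued]
The update $\up_1$ has no rotating roots, so it is tame for every $D$. The update $\up_3$ is $1$-wild by \ref{w:jordan}, as $|3+4i| = 5$. The update $\up_2$ is $1$-tame, as $|1+2i| \neq 1$. But it is $2$-wild, since the polynomial $x \cdot z$ makes $1+2i$ a repeated root of $\chi_2$.

To see the role of conjugates, let $A$ be the companion matrix of $X^3-X-1$ and consider $(\vect{x},\vect{y}) \mapsto (A\vect{x},\ \vect{x}+A\vect{y})$. Its non-real roots are rotating and repeated. However, they are smaller than their real conjugate, so this update is $1$-tame.
\end{example}

\subsection{Linear Guards and Guards of All Degrees}

For linear guards, wild updates are the exception.

\begin{corollary}[Linear Guards]
\label{cor:generic}
All affine updates with $d \leq 3$ are $1$-tame. For every $d$, the proportion of $1$-tame updates among the affine updates with coefficients in $[-R,R]$ tends to $1$ as $R \to \infty$.
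\end{corollary}

When the degree grows, moduli and conjugates lose their influence. Let $r(\up)$ be the rank of the group generated by the directions of the non-zero roots of $\chi_1$. Let $j(\up) = 1$ if $\chi_1$ has a repeated non-zero root, and $j(\up) = 0$ otherwise.

\begin{corollary}[All Degrees]
\label{cor:all}
A C-finite update is $D$-tame for all $D$ iff $r(\up) + j(\up) \leq 1$. In that case, the runtime is computable in polynomial time for guards of each fixed degree. Otherwise, deciding $\rt(\vect{x}_0,\varphi) \geq k$ is coNP-hard for single inequations $\varphi$ of some fixed degree.
\end{corollary}

In particular, Cor.~\ref{cor:all} is a dichotomy for the conjunctive guards of \cite{fg19}, when these may be polynomial.

\section{Accelerating Tame Loops}
\label{sec:tame}

In this section, $\up$ is $D$-tame. After polynomially many iterations, each inequation essentially depends on the counter alone or on one angle alone. This turns the search for the first violation into integer linear programming.

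\subsection{Signs of Closed Forms}

The directions of the non-zero roots of $\chi_D$ generate an abelian group. Let $h$ be the order of its torsion subgroup, and let $\Gamma$ be the subgroup of $h$-th powers. Then $\Gamma$ is free abelian. We treat each residue class of iterations modulo $h$ separately. This corresponds to chaining the loop with itself, which is used in \cite{fg19} to remove alternating signs.

Let $\mathbb{K}$ be the splitting field of $\chi_D$. A \emph{power sum} is an expression
\[
v(m) = \textstyle\sum_{\nu} c_\nu(m)\,\nu^m,
\]
where $\nu$ ranges over the $h$-th powers of the non-zero roots of $\chi_D$, the $c_\nu \in \mathbb{K}[m]$ have degree less than $\deg\chi_D$, and
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $c_{\sigma(\nu)} = \sigma(c_\nu)$ for all automorphisms $\sigma$ of $\mathbb{K}$,
\item $c_\nu$ is constant unless $\nu = \lambda^h$ for a repeated root $\lambda$.
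\end{enumerate}
For $p \in \PP_D$ and $0 \leq j < h$, the sequence $m \mapsto p(\up^{hm+j}(\vect{x}_0))$ equals a power sum for $m \geq \deg\chi_D$. It is computed in polynomial time by linear algebra. Property (i) holds because the sequence is rational and its representation as an exponential polynomial is unique.

\begin{lemma}[Signs]
\label{lem:signs}
Let $\up$ be $D$-tame. There is a finite set $G \subseteq \Gamma \setminus \{1\}$ such that from a non-zero power sum $v$ of size $L$, one can compute in polynomial time a number $m_0 \leq \poly(L)$ and one of the following:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \label{s:poly} a real polynomial $P \neq 0$ with $\sgn v(m) = \sgn P(m)$ for all $m \geq m_0$ where $P(m) \neq 0$,
\item \label{s:angle} a $\gamma \in G$ and a Laurent polynomial $R$, real on the unit circle, with $\sgn v(m) = \sgn R(\gamma^m) \neq 0$ for all $m \geq m_0$.
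\end{enumerate}
Here, $P$ and $R$ have bounded degree and coefficients in $\mathbb{K}$. Moreover, $\sgn v(m)$ can be computed in polynomial time from $v$ and any $m \in \NN$ in binary.
\end{lemma}

\subsection{Finding the First Violation}

Different inequations may depend on different angles, but the number of angles is bounded. A \emph{cell} consists of a possibly unbounded interval $I \subseteq \NN$ and, for each $\gamma \in G$, an open arc $J_\gamma \not\ni 1$ of the unit circle. We require that the endpoints of $J_\gamma$ are algebraic of bounded degree and differ from all $\gamma^m$ with $m \in I$. The \emph{members} of the cell are the $m \in I$ with $\gamma^m \in J_\gamma$ for all $\gamma \in G$.

\begin{lemma}[Cells]
\label{lem:cells}
In polynomial time, one can compute the least member of a cell or find that it has none.
\end{lemma}

The algorithm for Thm.~\ref{thm:main}\,(1) performs the following steps for each residue $0 \leq j < h$.
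\begin{enumerate}[leftmargin=*]
\item Compute the power sum of each inequation of $\varphi$, and apply Lemma~\ref{lem:signs} to the non-zero ones. Let $m_0$ be the maximum of $\deg\chi_D$ and all thresholds.
\item Evaluate $\varphi$ at iteration $hm+j$ for all $m < m_0$ and for all natural zeros $m$ of the polynomials $P$.
\item Split the remaining $m$ into intervals at the real zeros of the polynomials $P$. For each $\gamma \in G$, split the unit circle at $1$ and at the zeros of all $R$ that belong to $\gamma$.
\item For each resulting cell where $\varphi$ is false, compute the least member $m$.
\end{enumerate}
It returns the least violating iteration $hm+j$ that was found, or $\infty$ if there is none.

\section{Hardness of Wild Loops}
\label{sec:wild}

To prove Thm.~\ref{thm:main}\,(2), we let the loop run through all candidates $(a,b)$ for \eqref{eq:ma} and let the guard fail at the solutions. As the update is fixed, we cannot choose its angles. We have to find the required grid of candidates inside a given orbit, and all we know about the angles is Lemma~\ref{lem:density}.

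\subsection{Observing a Quadratic Form}

At iterations where the rotations nearly return to their start, a wild loop can observe two coordinates and a quadratic form in them.

\begin{lemma}[Observables]
\label{lem:chart}
Let $\up$ be $D$-wild. Then there are
\begin{itemize}[leftmargin=*]
\item a $\rho > 0$ and a divisor $\chi \in \QQ[X]$ of $\chi_D$ whose roots have modulus at most $\rho$ and multiplicity at most $2$,
\item an angle vector $\vect{\omega} \in \RR^r$ with $r \in \{1,2\}$ and a subgroup $\mathcal{Z} \subseteq \ZZ^{1+r}$ of finite index,
\item a form $Q(X,Y) \in \{XY,\, Y^2\}$, and
\item sequences $g,f_X,f_Y,f_Q,\ell_1,\ell_2,\ell_3: \ZZ \to \RR$ with $|g| \leq 1$ that satisfy $\chi$ after multiplication by $\rho^n$
\end{itemize}
such that the following holds for all sufficiently small $\varepsilon > 0$.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item \label{o:local} If $|\ell_i(n)| \leq \varepsilon$ for all $i$, then $|n\vect{\omega} - \vect{m}| = O(\varepsilon)$ for some $\vect{m}$ with $(n,\vect{m}) \in \mathcal{Z}$.
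\item \label{o:read} Let $(n,\vect{m}) \in \mathcal{Z}$ with $|n\vect{\omega} - \vect{m}| \leq \varepsilon$, and let $X,Y$ be the last two coordinates of $(n,\, n\vect{\omega}-\vect{m})$. Then $|g(n)| \geq \frac12$ and $\ell_i(n) = O(\varepsilon)$. Moreover, $f_X/g$, $f_Y/g$, and $f_Q/g$ at $n$ equal $X$, $Y$, and $Q(X,Y)$ up to factors $1+O(\varepsilon)$.
\end{enumerate}
The sequences can be approximated in time polynomial in the size of $n$ and the number of bits.
\end{lemma}

\subsection{Finding a Grid}

The points $(n,\,n\vect{\omega}-\vect{m})$ form a lattice. It may be so distorted that the errors in \ref{o:read} exceed the distance between neighboring points. However, these errors are relative to each coordinate, so we may scale the coordinates separately. A basis is \emph{balanced} if its matrix and the inverse have entries $O(1)$. The next lemma is an algorithmic variant of Davenport's lemma from Diophantine approximation (cf.\ \cite{schmidt}).

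\begin{lemma}[Rescaling]
\label{lem:rescale}
Let $\Lambda \subset \QQ^s$, $s \leq 3$, be a lattice with $s$ independent vectors of norm $O(1)$. In polynomial time, one can compute a basis of $\Lambda$ and positive rationals of magnitude $O(1)$, one per coordinate, such that the basis becomes balanced when each coordinate is divided by its number.
\end{lemma}

If $r = 2$, there is a second problem. The lattice has rank three, but the counter $n$ cannot be observed. So the guard sees many lattice planes projected on top of each other, and it could fail at points that have nothing to do with \eqref{eq:ma}. The following lemma singles out one plane.

\begin{lemma}[Isolation]
\label{lem:isolate}
Let $\Lambda \subset \QQ^3$ be a lattice with a balanced basis, let $(t,x,y)$ denote the coordinates, and let $H \in \NN$ be sufficiently large. In polynomial time, one can compute a linear form $c = c_t t + c_x x + c_y y$ with $c(\Lambda) \subseteq \ZZ$ and a basis $\vect{e}_1,\vect{e}_2$ of $\Lambda \cap \ker c$ such that
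\[
|c_t| = \Omega(1), \qquad |c_t \cdot t(\vect{e}_i)| \leq 1/H \quad (i = 1,2),
\]
and all entries of $c$, $\vect{e}_1$, and $\vect{e}_2$ are $O(H^8)$.
\end{lemma}

To use it, we bound $|c_t t|$ through the number $k$ of iterations and $|c_x x + c_y y|$ through the guard. Together, these bounds force the integer $c$ to be $0$. As $|c_t \cdot t(\vect{e}_i)|$ is small, they still admit a large grid in that plane.

Finally, we shear the basis of the plane such that its first vector is much longer than the second in both coordinates. In this basis, $Q$ is almost a multiple of $a^2$. Hence, the guard can evaluate the left-hand side of \eqref{eq:ma}.

\subsection{Consequences}

In the instances of our reduction, the guard can be evaluated at any single iteration in polynomial time. So the hardness is caused by the quantifier over the iterations and not by the size of the numbers. This limits the idea of testing the guard at a few iterations only.

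\begin{corollary}[No Checkpoints]
\label{cor:check}
Let $\up$ be $D$-wild. Unless P $=$ NP, no polynomial-time algorithm maps every $\vect{x}_0$, $k$, and $p \in \PP_{2D}$ to a list of iterations below $k$ such that $p \geq 0$ holds at all iterations below $k$ whenever it holds at the listed ones.
\end{corollary}

By linearizing the quadratic guard for $\up_3$, we can move the whole instance into the initial values.

\begin{corollary}[A Fixed Hard Loop]
\label{cor:nine}
Let $X^9 - \sum_{i=1}^{9} a_i X^{i-1}$ be the polynomial
\[
(X-25)^3\,(X^2-30X+625)^2\,(X^2+14X+625).
\]
Then it is coNP-hard to decide whether the loop
\[
\mathsf{f}(x_1,\ldots,x_9) \to \mathsf{f}\bigl(x_2,\ldots,x_9,\ \textstyle\sum_{i=1}^9 a_i x_i\bigr)\ \ [x_1 \geq 0]
\]
is non-terminating from a given $\vect{x}_0 \in \ZZ^9$.
\end{corollary}

So unless NP $=$ coNP, no sound proof system has polynomial-size, efficiently checkable proofs for all non-terminating inputs of this loop.

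\section{Conclusion and Related Work}
\label{sec:conclusion}

\subsection{Conclusion}

For a fixed C-finite update and Boolean guards of fixed degree, the complexity of exact acceleration is determined by the leading roots of equal modulus. If no inequation can relate two angles, or an angle and the counter, then the runtime is computable in polynomial time. Otherwise, deciding whether $k$ iterations are possible is coNP-hard.

\subsection{Related Work}

Acceleration by monotonicity \cite{kroening,fg19,frohn20} gives sufficient conditions for eliminating the quantifier over the iterations. Boigelot \cite{boigelot} and Finkel and Leroux \cite{finkel} study when iterated affine maps are definable in Presburger arithmetic or by automata. These techniques yield formulas for symbolic inputs, whereas our algorithm works on concrete inputs. Our lower bounds apply to all exact symbolic descriptions that can be computed and evaluated in polynomial time. Termination from a given input is decided via closed forms in \cite{kincaid,hark}, for classes of loops without rotating roots.

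Reaching a given point with a linear update is decidable in polynomial time \cite{kl}. For polyhedral and semialgebraic targets, decidability was shown under restrictions on the dimension \cite{cow,karimov}. Non-termination with a linear inequation as guard is the Positivity Problem. Ouaknine and Worrell \cite{ow14} placed it in the counting hierarchy up to order five, and recent preprints decide it for simple recurrences of every order \cite{pos1,pos2}. The classical hardness proofs \cite{bp,bg} let the order grow, whereas Cor.~\ref{cor:nine} uses one recurrence.

The closest result on bounded horizons is due to Bacik, Ouaknine, and Worrell \cite{bow}. For each fixed order, they find the zeros of a recurrence sequence below a binary bound in randomized polynomial time. This covers guards $p \neq 0$, even for wild updates. Thm.~\ref{thm:main} shows that inequations behave differently. The sign of a single term at a binary index is studied for small dimensions in \cite{gow}.

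Several of our ingredients are known. Splitting into residue classes and bounding dominant terms by Baker's theorem are standard (e.g., \cite{ow14}). Sign patterns are described by rotations of a torus in \cite{karimov,toric}. The problem \eqref{eq:ma} is a common source of hardness in fixed dimension, and it was applied to loop synthesis in \cite{synthesis}. To our knowledge, the criterion of Def.~\ref{def:wild} and the reduction that works for every fixed wild update are new.

\subsection{Future Work}

It remains open to classify fixed updates with respect to conjunctions of linear inequations. Tame updates are tractable for such guards and Cor.~\ref{cor:nine} gives a hard update, but our reduction does not locate the border. We also have not implemented the algorithm of Sect.~\ref{sec:tame}, whose worst-case constants come from Baker's theorem and are large.

\appendices

\section{Proofs for Sect.~\ref{sec:prelim}}

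\begin{proof}[Proof of Lemma~\ref{lem:realize}]
For each irreducible factor $f$ of $\chi_D$, minimality of $\chi_D$ gives a $p_f \in \PP_D$ such that the polynomial $(\chi_D/f)(U)\,p_f$ is not zero. Choose $\vect{x}^* \in \ZZ^d$ where none of these finitely many polynomials vanishes, and let $\mathrm{ev}: \PP_D \to \QQ$ be evaluation at $\vect{x}^*$.

The $q \in \QQ[X]$ with $\mathrm{ev} \circ q(U) = 0$ form an ideal. It contains $\chi_D$ but no $\chi_D/f$, so it is generated by $\chi_D$. Thus, the functionals $\mathrm{ev} \circ U^n$ with $n < \deg\chi_D$ are linearly independent. Hence, the map from $p$ to the first $\deg\chi_D$ terms of its sequence is onto and has a linear right inverse. These terms determine the sequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
By Mahler's transference theorem \cite[Ch.~VIII]{cassels}, there is a $C_0 \geq 1$ that depends only on $r$ and has the following property. A symmetric convex body contains $r+1$ independent lattice vectors if every non-zero linear form that is integral on the lattice has maximum at least $C_0$ on the body.

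For our lattice, these forms are
\[
(n,\vect{\delta}) \mapsto (k_0 + \vect{k}\cdot\vect{\omega})\,n - \vect{k}\cdot\vect{\delta}, \qquad (k_0,\vect{k}) \in \ZZ^{1+r}\setminus\{\vect{0}\}.
\]
The maximum on the box is at least $|k_0 + \vect{k}\cdot\vect{\omega}|\,\eta^{-C} + |\vect{k}|\,\eta$. If $|\vect{k}| \geq C_0/\eta$, then we are done. If $\vect{k} = \vect{0}$, then $|k_0| \geq 1$. Otherwise, \ref{f:baker} yields a constant $C'$ with
\[
|k_0 + \vect{k}\cdot\vect{\omega}| \geq \tfrac{1}{2\pi}\,|e^{2\pi i\, \vect{k}\cdot\vect{\omega}} - 1| \geq \eta^{C'}.
\]
So every sufficiently large $C$ works.
\end{proof}

\section{Proofs for Sect.~\ref{sec:tame}}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $\varrho$ be the largest modulus of a $\nu$ with $c_\nu \neq 0$. We call these $\nu$ of modulus $\varrho$ \emph{dominant}. By (i), the set of all $\nu$ with $c_\nu \neq 0$ is closed under Galois conjugation. So if $\lambda^h$ is dominant for a root $\lambda$ of $\chi_D$, then $\lambda$ is leading and $|\lambda| = \varrho^{1/h}$. The moduli come from a fixed finite set. Hence,
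\begin{equation}
\label{eq:dominant}
\Bigl|\frac{v(m)}{\varrho^m} - \sum_{\nu \text{ dominant}} c_\nu(m)\Bigl(\frac{\nu}{\varrho}\Bigr)^m\Bigr| \leq e^{\poly(L) - \Omega(m)}.
\end{equation}
For dominant $\nu$, the number $\nu/\varrho$ is in the torsion-free group $\Gamma$.

First assume that all these numbers equal $1$. Then $\varrho$ is the only dominant $\nu$, and $P = c_\varrho$ is real by (i). The number $P(m)$ has bounded degree and height at most $\poly(L) + O(\log(m+2))$. So if $P(m) \neq 0$, then \ref{f:liouville} bounds $|P(m)|$ from below by
\begin{equation}
\label{eq:lower}
e^{-\poly(L)\cdot\log(m+2)}.
\end{equation}

Now assume that some dominant $\nu/\varrho$ is not $1$. Then some leading root of modulus $\varrho^{1/h}$ is rotating. As \ref{w:jordan} fails, (ii) shows that all dominant $c_\nu$ are constant. As \ref{w:two} fails, the dominant $\nu/\varrho$ are pairwise multiplicatively dependent. So they generate a subgroup of $\Gamma$ of rank one, which is cyclic. We fix a generator $\gamma$ for each of the finitely many possible sets of dominant $\nu$, and let $G$ consist of these generators.

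Write $\nu/\varrho = \gamma^{e_\nu}$ and $R(z) = \sum_{\nu \text{ dominant}} c_\nu z^{e_\nu}$. The $e_\nu$ are distinct, so $R \neq 0$. By (i), $R$ is real on the unit circle. Factor $R(z) = c\, z^{e} \prod_i (z - z_i)$, where $c$ and the $z_i$ are non-zero, of bounded degree, and of height $\poly(L)$. The height of $\gamma^m$ is $m$ times the positive height of $\gamma$. So $\gamma^m = z_i$ implies $m \leq \poly(L)$. For larger $m$, applying \ref{f:liouville} and \ref{f:baker} to the factors $z_i\,(\gamma^m z_i^{-1} - 1)$ bounds $|R(\gamma^m)|$ from below by \eqref{eq:lower}.

In both cases, \eqref{eq:lower} exceeds the right-hand side of \eqref{eq:dominant} for all $m$ beyond a suitable $m_0 \leq \poly(L)$. This proves \ref{s:poly} and \ref{s:angle}.

To compute $\sgn v(m_1)$ for a given $m_1$, consider $w(m) = \sum_\nu c_\nu(m_1)\,\nu^m$. As $m_1$ is rational, $w$ is again a power sum. It has polynomial size and constant coefficients, and $w(m_1) = v(m_1)$. If $w$ is zero or $m_1$ is below its threshold, then we compute $w(m_1)$ exactly. Otherwise, in case \ref{s:poly} the polynomial $P$ is a non-zero constant and gives the sign. In case \ref{s:angle}, polynomially many bits of $R(\gamma^{m_1})$ suffice by \eqref{eq:lower}.
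\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The claim is trivial if $G$ or $I$ is empty. Otherwise, let $L$ be the size of the cell, and let $e^{2\pi i\omega_1},\ldots,e^{2\pi i \omega_r}$ be a basis of $\Gamma$. Then $\vect{\omega}$ is an angle vector, and each $\gamma \in G$ equals $e^{2\pi i\,\vect{k}_\gamma\cdot\vect{\omega}}$ for a fixed $\vect{k}_\gamma \in \ZZ^r$. Write $J_\gamma = \{e^{2\pi i \xi} \mid \xi_\gamma < \xi < \xi'_\gamma\}$ with $0 \leq \xi_\gamma < \xi'_\gamma \leq 1$. Then $m \in I$ is a member iff there are integers $t_\gamma$ with
\begin{equation}
\label{eq:ilp}
\xi_\gamma < m\,(\vect{k}_\gamma\cdot\vect{\omega}) - t_\gamma < \xi'_\gamma \qquad \text{for all } \gamma \in G.
\end{equation}

We first show that the least member, if it exists, is at most $2^{\poly(L)}$. Let $m$ be a member and let $\vect{y}$ be the fractional part of $m\vect{\omega}$. Then there are integers $t_\gamma = O(1)$ and an $s > 0$ with
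\[
\xi_\gamma + t_\gamma + s \leq \vect{k}_\gamma\cdot\vect{y} \leq \xi'_\gamma + t_\gamma - s \qquad \text{for all } \gamma \in G.
\]
Keep the $t_\gamma$ and maximize $s$ over all real $(\vect{y},s)$. The optimum $s^* \in (0,\frac12]$ is attained at some $\vect{y}^*$. By duality, it is the value of the dual program at a vertex, and these vertices depend only on the $\vect{k}_\gamma$. So for a positive integer $q = O(1)$, the number $qs^*$ is an integer combination of $1$, the $\xi_\gamma$, and the $\xi'_\gamma$ with coefficients $O(1)$. Thus, $e^{2\pi i q s^*}$ is algebraic of bounded degree and height $\poly(L)$. If it is $1$, then $qs^* \geq 1$. Otherwise, we apply \ref{f:liouville} to its difference from $1$. In both cases, $s^* \geq 2^{-\poly(L)}$.

Hence, there is an $\varepsilon \geq 2^{-\poly(L)}$ such that $m \in I$ is a member whenever $m\vect{\omega}$ is within $\varepsilon$ of $\vect{y}^*$ modulo $\ZZ^r$. Apply Lemma~\ref{lem:density} with $\eta = \varepsilon/(r+1)$. Rounding coordinates with respect to the $r+1$ independent vectors shows that every translate of the $(r+1)$-fold box contains a lattice point. So every interval of length $2(r+1)\eta^{-C}$ contains such an $m$. This bounds the least member if $I$ is unbounded. For bounded $I$, the bound is clear.

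For $m \in I$ up to this bound, \ref{f:baker} shows that $m\,(\vect{k}_\gamma\cdot\vect{\omega})$ has distance at least $2^{-\poly(L)}$ from $\xi_\gamma + \ZZ$ and from $\xi'_\gamma + \ZZ$. So we can replace the real numbers in \eqref{eq:ilp} by rationals with $\poly(L)$ bits without changing the integer solutions in this range. The result is an integer linear program in $|G|+1$ variables. Its least $m$ is found by \ref{f:lattice} and binary search.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}\,(1)]
Step 2 of the algorithm inspects polynomially many iterations, whose indices have polynomial size. Those with $m < \deg\chi_D$ are simulated, and the others are evaluated by Lemma~\ref{lem:signs}.

For every remaining $m$, the number $\gamma^m$ is not a splitting point, by \ref{s:angle} and since $\gamma$ is not a root of unity. So $m$ is a member of exactly one cell. There are polynomially many intervals and arcs, and $|G|$ is constant. Hence, there are polynomially many cells. Each $P$ has a constant non-zero sign on each interval, and so does each $R$ on each of its arcs. These signs are computable in polynomial time, as all numbers involved have bounded degree. By Lemma~\ref{lem:signs}, they determine the truth of $\varphi$ at all members of a cell. So Lemma~\ref{lem:cells} finds the least remaining violation in polynomial time.
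\end{proof}

\section{Proofs for Sect.~\ref{sec:wild}}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Take $\lambda,\mu$ as in Def.~\ref{def:wild} and let $\rho = |\lambda|$. In case \ref{w:jordan}, we choose $\lambda = \mu$ if $\mu$ is rotating. Let $\chi$ be the least common multiple of the minimal polynomials of $\lambda$ and $\mu$, where the latter is squared in case \ref{w:jordan}. It divides $\chi_D$, and its roots have modulus at most $\rho$ as $\lambda$ and $\mu$ are leading. Below, $\cs_j = \cos(\pi n\omega_j)$ and $\sn_j = \sin(\pi n\omega_j)$, and we omit the index if $r = 1$. We write $\vect{\delta} = n\vect{\omega} - \vect{m}$.

\emph{Case \ref{w:two}.} Choose $\vect{\omega} \in \RR^2$ with $\lambda = \rho e^{i\pi(\omega_1+\omega_2)}$ and $\mu = \rho e^{i\pi(\omega_1-\omega_2)}$. It is an angle vector, as the directions are algebraic and independent. Let $\mathcal{Z} = \ZZ^3$, $Q = XY$, and
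\[
g = \cs_1\cs_2,\quad f_X = \frac{\sn_1\cs_2}{\pi},\quad f_Y = \frac{\cs_1\sn_2}{\pi},\quad f_Q = \frac{\sn_1\sn_2}{\pi^2}.
\]
Let $(\ell_1,\ell_2,\ell_3) = (\sn_1\cs_2,\ \cs_1\sn_2,\ \sn_1\sn_2)$. All these products are linear combinations of the real and imaginary parts of $(\lambda/\rho)^n$ and $(\mu/\rho)^n$. We have $\sn_1^2 = \ell_1^2+\ell_3^2$ and $\sn_2^2 = \ell_2^2+\ell_3^2$, which gives \ref{o:local}. The three quotients in \ref{o:read} are $\tan(\pi\delta_1)/\pi$, $\tan(\pi\delta_2)/\pi$, and their product.

\emph{Case \ref{w:jordan} with $\lambda = \mu$.} Write $\lambda = \rho e^{i\pi\omega}$, so $\omega$ is irrational. Let $\mathcal{Z} = \ZZ^2$, $Q = XY$, $(\ell_1,\ell_2,\ell_3) = (\sn,0,0)$, and
\[
g = \cs,\quad f_X = n\,\cs,\quad f_Y = \sn/\pi,\quad f_Q = n\,\sn/\pi.
\]
Then \ref{o:local} is clear, and the quotients are $n$, $\tan(\pi\delta)/\pi$, and their product.

\emph{Case \ref{w:jordan} with $\mu = \rho\zeta$ for a root of unity $\zeta$.} Again, write $\lambda = \rho e^{i\pi\omega}$. Let $\mathcal{Z} = \{(n,m) \mid \zeta^n = (-1)^m\}$, $Q = Y^2$, and
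\[
g = \operatorname{Re}\zeta^n,\quad f_X = n\,g,\quad f_Y = \frac{\sn}{\pi},\quad f_Q = \frac{2(g-\cs)}{\pi^2}.
\]
Let $(\ell_1,\ell_2,\ell_3) = (\sn,\ g-\cs,\ 0)$. If $|\sn| \leq \varepsilon$, then $\delta = O(\varepsilon)$ for the integer $m$ nearest to $n\omega$, and $\cs$ is close to $(-1)^m$. The sequence $g$ takes finitely many values. So for small $\varepsilon$, the bound $|g-\cs| \leq \varepsilon$ forces $g = (-1)^m$, i.e., $(n,m) \in \mathcal{Z}$. This is \ref{o:local}. For $(n,m) \in \mathcal{Z}$, the quotients are $n$, $\sin(\pi\delta)/\pi$, and $2(1-\cos\pi\delta)/\pi^2$.

In each case, \ref{o:read} follows by Taylor expansion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Compute a reduced basis and sort it by its norms $m_1 \leq \ldots \leq m_s$. Let $M$ be the matrix with these vectors as columns. By \ref{f:lattice}, $m_s = O(1)$ and $|\det M| = \Theta(m_1\cdots m_s)$.

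Gaussian elimination with partial pivoting gives $M = LV$ after a permutation of the coordinates. Here, $L$ is lower triangular with unit diagonal and entries of absolute value at most $1$, and $V$ is upper triangular. As $V = L^{-1}M$, we have $0 \neq V_{ii} = O(m_i)$. By subtracting integer multiples of earlier columns from later ones, starting with the bottom row, we turn $V$ into an upper triangular $V'$ with $|V'_{ij}| \leq |V_{ii}|$ for all $i,j$.

The columns of $LV'$ are again a basis of $\Lambda$. Row $i$ of $LV'$ is a combination of the first $i$ rows of $V'$ with bounded coefficients, so its entries are $O(m_i)$. After dividing row $i$ by $m_i$ for all $i$, the entries are $O(1)$ and the absolute value of the determinant is $\Theta(1)$. So the basis is balanced.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Let $\vect{b}_1,\vect{b}_2,\vect{b}_3$ be the balanced basis, let $c_1,c_2,c_3$ be the dual linear forms, and let $\vect{u} = (1,0,0)$. We have
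\begin{equation}
\label{eq:pairing}
1 = t(\vect{u}) = \textstyle\sum_i c_i(\vect{u})\,t(\vect{b}_i).
\end{equation}
So the largest $|c_i(\vect{u})|$ is $\Omega(1)$. Add twice this form to the other two, and change the $\vect{b}_i$ accordingly. The basis remains balanced, and now $|c_i(\vect{u})| = \Omega(1)$ for all $i$. By \eqref{eq:pairing}, we can renumber such that $|t(\vect{b}_3)|$ is maximal and $\Theta(1)$.

For $i = 1,2$, let $\xi_i = t(\vect{b}_i)/t(\vect{b}_3) \in [-1,1]$. Let $p_i/q_i$ be the last convergent of the continued fraction of $\xi_i$ with $q_i \leq H^2$.

First assume $|q_i\xi_i - p_i| > H^{-8}$ for some $i$. Then there is a next convergent $p'/q'$, and
\[
|q'\xi_i - p'| \leq |q_i\xi_i - p_i| \leq 1/q'.
\]
Thus, $H^2 < q' < H^8$. Take $c = c_{3-i}$ and
\[
\vect{e}_1 = q_i\vect{b}_i - p_i\vect{b}_3, \qquad \vect{e}_2 = q'\vect{b}_i - p'\vect{b}_3.
\]
Consecutive convergents have determinant $\pm 1$, so this is a basis of $\ZZ\vect{b}_i + \ZZ\vect{b}_3 = \Lambda \cap \ker c$. We have $|c_t| = |c(\vect{u})| = \Theta(1)$, and $t(\vect{e}_1)$ and $t(\vect{e}_2)$ are $O(H^{-2})$. This gives the claim.

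Otherwise, $|q_i\xi_i - p_i| \leq H^{-8}$ for both $i$. Take
\[
c = p_1q_2\,c_1 + p_2q_1\,c_2 + q_1q_2\,c_3,
\]
whose entries are $O(H^4)$. As $t/t(\vect{b}_3) = \xi_1c_1 + \xi_2c_2 + c_3$, the form $c - q_1q_2\,t/t(\vect{b}_3)$ has entries $O(H^{-6})$. So $|c_t| = \Omega(1)$, and $c_x$ and $c_y$ are $O(H^{-6})$. The lattice $\Lambda \cap \ker c$ has covolume $O(H^4)$, and its non-zero vectors have length $\Omega(1)$. Hence, a reduced basis $\vect{e}_1,\vect{e}_2$ has entries $O(H^4)$. From $c(\vect{e}_i) = 0$ we get $c_t\,t(\vect{e}_i) = -c_x\,x(\vect{e}_i) - c_y\,y(\vect{e}_i) = O(H^{-2})$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}\,(2)]
We reduce from \ref{f:ma}, using the objects of Lemma~\ref{lem:chart}. Let $K$ be the maximum of $\alpha,\beta,\kappa,B$, and a sufficiently large integer constant. Let
\[
H = K^{11}, \qquad \eta = K^{-2E},
\]
where the constant $E \in \NN$ is chosen in Step 4. The exponents in all bounds $K^{\pm O(1)}$ below are independent of $E$.

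\smallskip
\emph{Step 1: A balanced lattice.} Let $N = \eta^{-C}$ with $C$ from Lemma~\ref{lem:density}. Compute $\vect{\omega}' \in \QQ^r$ with $|\vect{\omega} - \vect{\omega}'| \leq \eta/(N^2H)$, and consider the rational lattice
\[
\{(n,\ n\vect{\omega}' - \vect{m}) \mid (n,\vect{m}) \in \mathcal{Z}\}.
\]
Its covolume is the index of $\mathcal{Z}$. Multiplying the pairs $(n,\vect{m})$ from Lemma~\ref{lem:density} by this index gives $r+1$ independent vectors whose first coordinate is $O(N)$ and whose other coordinates are $O(\eta)$.

Divide the coordinates by $N,\eta,\ldots,\eta$ and apply Lemma~\ref{lem:rescale}. In total, the coordinates are divided by numbers $S_0 = O(N)$ and $S_1,\ldots,S_r = O(\eta)$, and the resulting lattice $\Lambda$ has a balanced basis. Hence, $S_0\cdots S_r = \Theta(1)$, which implies $S_0 = \Omega(1)$ and $S_j = \Omega(1/N)$ for all $j$.

We write $t$ for the first coordinate of $\Lambda$ and $x,y$ for the last two, so $t = x$ if $r = 1$. Let $S_X,S_Y$ be the last two of the $S_j$. Each $\vect{v} \in \Lambda$ comes from a unique $(n,\vect{m}) \in \mathcal{Z}$, and we call $n = S_0\,t(\vect{v})$ its \emph{time}. If $|n| \leq S_0H$, then using $\vect{\omega}$ instead of $\vect{\omega}'$ changes the coordinates of $\vect{v}$ by $O(\eta)$.

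\smallskip
\emph{Step 2: A plane.} If $r = 2$, then take $c,\vect{e}_1,\vect{e}_2$ from Lemma~\ref{lem:isolate} and let $W = \lfloor S_0/(4|c_t|)\rfloor$. If $r = 1$, then let $c_t = c_x = c_y = 0$, let $\vect{e}_1,\vect{e}_2$ be the balanced basis, and let $W = \lfloor S_0H\rfloor$. In both cases, $W \leq S_0H$.

The projections of $\vect{e}_1,\vect{e}_2$ to $(x,y)$ have entries at most $K^{O(1)}$ and a determinant of absolute value at least $K^{-O(1)}$. For $r = 2$, this determinant is the first component of $\vect{e}_1 \times \vect{e}_2$. That vector has length $\Omega(1)$ and is parallel to $(c_t,c_x,c_y)$, so the absolute value of the determinant is $\Omega(H^{-8})$.

\smallskip
\emph{Step 3: Shearing.} Any two of $\vect{e}_1$, $\vect{e}_2$, $\vect{e}_1+\vect{e}_2$ form a basis of $\Lambda \cap \ker c$. The largest of their three values $|x(\cdot)|$ is at most the sum of the other two. So at most one value is less than half of the largest, and the same holds for $y$. Hence, we can pick distinct $\vect{e},\vect{e}'$ among the three vectors with
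\[
|x(\vect{e}')| \leq 2\,|x(\vect{e})| \quad\text{and}\quad |y(\vect{e}')| \leq 2\,|y(\vect{e})|.
\]
The determinant from Step 2 is at most $4\,|x(\vect{e})\,y(\vect{e})|$ in absolute value. So $|x(\vect{e})|$ and $|y(\vect{e})|$ are at least $K^{-O(1)}$. We pass to the basis
\[
\vect{e}_a = \vect{e}' + K^8\vect{e}, \qquad \vect{e}_b = \vect{e},
\]
and write $\vect{v}_{a,b} = a\,\vect{e}_a + b\,\vect{e}_b$. Let $\mathsf{a}(x,y)$ and $\mathsf{b}(x,y)$ be the linear forms that recover $a$ and $b$ from the projection of $\vect{v}_{a,b}$. Write $Q(\vect{v})$ for $Q(x(\vect{v}),y(\vect{v}))$ and let $Q_0 = Q(\vect{e}_a)$. Then $1/|Q_0|$ and the coefficients of $\mathsf{a}$ and $\mathsf{b}$ are at most $K^{O(1)}$.

The ratios $x(\vect{e}_b)/x(\vect{e}_a)$ and $y(\vect{e}_b)/y(\vect{e}_a)$ are $O(K^{-8})$. So $Q(\vect{v}_{a,b})/Q_0 = (a+\xi b)(a+\xi' b)$ with $\xi,\xi' = O(K^{-8})$. For $|a| \leq 2K^3$ and $|b| \leq K$, this gives
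\begin{equation}
\label{eq:square}
\alpha\,Q(\vect{v}_{a,b})/Q_0 = \alpha a^2 + O(K^{-3}).
\end{equation}

Now let $a,b$ be integers with $|a|,|b| \leq K$. Then $\vect{v} = \vect{v}_{a,b}$ has coefficients $O(K^9)$ with respect to $\vect{e}_1,\vect{e}_2$. If $r = 2$, then $c_t\,t(\vect{v}) = O(K^{-2})$. If $r = 1$, then the time of $\vect{v}$ is $O(W/K^2)$. In both cases, the time $n$ of $\vect{v}$ is an integer, so
\begin{equation}
\label{eq:inside}
|n| \leq W \quad\text{and}\quad c_x\,x(\vect{v}) + c_y\,y(\vect{v}) = O(K^{-2}).
\end{equation}

\smallskip
\emph{Step 4: Tests.} Define the functions
\[
\hat{x} = \frac{f_X}{S_X\,g}, \qquad \hat{y} = \frac{f_Y}{S_Y\,g}, \qquad \hat{q} = \frac{f_Q}{Q(S_X,S_Y)\,g}
\]
of $n$, and the seven tests
\begin{align*}
T_1 &= \bigl(2\,\mathsf{b}(\hat{x},\hat{y}) - B - 1\bigr)/B,\\
T_2 &= 2\,\bigl(\alpha\,\hat{q}/Q_0 + \beta\,\mathsf{b}(\hat{x},\hat{y}) - \kappa\bigr),\\
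T_3 &= \mathsf{a}(\hat{x},\hat{y})/K^3,\\
T_4 &= 4\,(c_x\hat{x} + c_y\hat{y}),\\
T_{4+i} &= \ell_i/(g\sqrt{\eta}) \qquad (i = 1,2,3).
\end{align*}
Each $F_j = g\,T_j$ is a rational linear combination of the sequences of Lemma~\ref{lem:chart}. In this form, it is defined for all $n \in \ZZ$. Let $F_0 = g$.

Suppose that $\vect{v} \in \Lambda$ comes from $(n,\vect{m})$ with $|n| \leq W$ and $|n\vect{\omega}-\vect{m}| = O(\sqrt{\eta})$. By \ref{o:read} and Step 1, we have
\[
\hat{x}(n) = \bigl(x(\vect{v}) + O(\eta)\bigr)\bigl(1+O(\sqrt{\eta})\bigr),
\]
and analogous equations hold for $\hat{y}$ and $\hat{q}$. Suppose also that $(x(\vect{v}),y(\vect{v}))$ or $(\hat{x}(n),\hat{y}(n))$ is bounded by $K^{O(1)}$. Then $\hat{x},\hat{y},\hat{q}$ differ from $x(\vect{v}),y(\vect{v}),Q(\vect{v})$ by at most $K^{O(1)}\sqrt{\eta} = K^{O(1)-E}$. The coefficients of $T_1,\ldots,T_4$ are at most $K^{O(1)}$. So for sufficiently large $E$, we have in this situation:
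\begin{itemize}
\item[$(*)$] Replacing $\hat{x},\hat{y},\hat{q}$ by $x(\vect{v}),y(\vect{v}),Q(\vect{v})$ changes each of $T_1(n),\ldots,T_4(n)$ by at most $K^{-2}$.
\end{itemize}

\emph{Claim A. If $(a,b)$ solves \eqref{eq:ma}, then the time $n$ of $\vect{v}_{a,b}$ satisfies $|n| \leq W$ and $\sum_{j \geq 1} F_j(n)^2 \leq F_0(n)^2 - \frac{1}{8K}$.}

A solution has $|a|,|b| \leq K$, so \eqref{eq:inside} applies. The coordinates $x,y$ of $\vect{v}_{a,b}$ are at most $K^{O(1)}$. Hence, $|n\vect{\omega}-\vect{m}| \leq K^{O(1)}\eta$, which is at most $\sqrt{\eta}/K^2$ for large $E$. By \ref{o:read}, $|g(n)| \geq \frac12$ and $T_5,T_6,T_7$ are $O(K^{-2})$. By $(*)$, \eqref{eq:square}, and \eqref{eq:inside}, $T_2,T_3,T_4$ are also $O(K^{-2})$. Finally, $1 \leq b \leq B$ gives $|T_1| \leq 1 - \frac1K + K^{-2}$. So $\sum_j T_j^2 \leq 1 - \frac{1}{2K}$, and the claim follows.

\smallskip
\emph{Claim B. If $|n| \leq W$ and $|F_j(n)| \leq |F_0(n)| + 3K^{-2}$ for all $j \geq 1$, then $n$ is the time of $\vect{v}_{a,b}$ for a solution $(a,b)$ of \eqref{eq:ma}.}

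The bounds for $F_5,F_6,F_7$ give $|\ell_i(n)| \leq 2\sqrt{\eta}$. By \ref{o:local}, there is an $(n,\vect{m}) \in \mathcal{Z}$ with $|n\vect{\omega}-\vect{m}| = O(\sqrt{\eta})$. Let $\vect{v} \in \Lambda$ be its point. By \ref{o:read}, $|g(n)| \geq \frac12$, so $|T_j(n)| \leq 1+6K^{-2}$ for all $j$. The tests $T_1$ and $T_3$ then bound $\hat{x}$ and $\hat{y}$ by $K^{O(1)}$. So $(*)$ applies, and after the replacement, $|T_1|,\ldots,|T_4|$ are at most $1+7K^{-2}$.

We have $|c_t\,t(\vect{v})| \leq \frac14$ by the choice of $W$. With $T_4$, this yields $|c(\vect{v})| < 1$. As $c(\vect{v})$ is an integer, it is $0$. Thus, $\vect{v} = \vect{v}_{a,b}$ for integers $a$ and $b$. If $b \notin [1,B]$, then $|2b-B-1|/B \geq 1+\frac1K$, which contradicts the bound for $T_1$. The test $T_3$ gives $|a| \leq 2K^3$. So $T_2$ and \eqref{eq:square} give $|\alpha a^2 + \beta b - \kappa| < 1$. Hence, $(a,b)$ is a solution.

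\smallskip
\emph{Step 5: The guard.} Let $k = 2W+1$. For $0 \leq j \leq 7$, the real sequence $n \mapsto \rho^n F_j(n-W)$ satisfies $\chi$. Round its first $\deg\chi$ terms to rationals with error at most $\varepsilon$, and extend them to a rational sequence $u_j$ that satisfies $\chi$. The difference of the two sequences satisfies $\chi$ as well, so it is $O(\varepsilon\,(1+n)\,\rho^n)$. This is where we need that $\lambda$ and $\mu$ are leading. Thus, polynomially many bits suffice to ensure
\begin{equation}
\label{eq:round}
|\rho^{-n}u_j(n) - F_j(n-W)| \leq K^{-2} \quad\text{for } 0 \leq n < k.
\end{equation}
By Lemma~\ref{lem:realize}, we compute $p_j \in \PP_D$ with $u_j(n) = p_j(\up^n(\vect{x}^*))$. Consider the guards
\[
\varphi_1:\ \bigvee_{j=1}^{7} |p_j| \geq |p_0| \qquad\text{and}\qquad \varphi_2:\ \sum_{j=1}^{7} p_j^2 \geq p_0^2.
\]
After expanding the absolute values, $\varphi_1$ is a $D$-guard. The guard $\varphi_2$ is a single inequation from $\PP_{2D}$. Let
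\[
\Delta(n) = \rho^{-2n}\Bigl(\sum_{j \geq 1} u_j(n)^2 - u_0(n)^2\Bigr).
\]

If $n-W$ is the time of a solution, then Claim A and \eqref{eq:round} give $0 \leq n < k$ and $\Delta(n) \leq -\frac{1}{16K}$. So $\varphi_2$ is violated at iteration $n$. A violation of $\varphi_2$ is also a violation of $\varphi_1$. Finally, if $\varphi_1$ is violated at some $n < k$, then \eqref{eq:round} and Claim B yield a solution. Hence, for $i = 1,2$, we have $\rt(\vect{x}^*,\varphi_i) \geq k$ iff \eqref{eq:ma} has no solution. All steps take time polynomial in $\log K$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:check}]
Consider the instances with the guard $\varphi_2$ above, and let $0 \leq n < k$. If $\Delta(n) \leq K^{-4}$, then $\rho^{-n}|u_j(n)| \leq \rho^{-n}|u_0(n)| + K^{-2}$ for all $j$. By \eqref{eq:round} and Claim B, $n-W$ is then the time of a solution, and so $\Delta(n) \leq -\frac{1}{16K}$. Thus, $|\Delta(n)| \geq K^{-4}$ for all $n < k$.

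Each $\rho^{-n}u_j(n)$ is an exponential polynomial whose bases have modulus at most $1$. So it can be approximated to polynomially many bits in polynomial time. Hence, $\varphi_2$ can be evaluated at each listed iteration in polynomial time, and an algorithm as in the statement would decide \ref{f:ma} in polynomial time.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:nine}]
Apply the reduction to $\up_3$ with $D = 1$, $\lambda = 3+4i$, and $\mu = 5$. Then $r = 1$, $g = 1$, and $\chi = (X-5)^2(X^2-6X+25)$. We can take $u_0(n) = 5^n$ without rounding. Consider the rational sequence
\[
w(n) = 25^n\Bigl(\Delta(n) + \frac{(n-W)^2}{W^2}\Bigr).
\]
As $\Delta \geq -1$, we have $w(n) > 0$ for all $n > 2W$. So if $w(n) < 0$, then $n < k$ and $\Delta(n) < 0$, and \eqref{eq:ma} is solvable. Conversely, a solution gives an $n$ with $\Delta(n) \leq -\frac{1}{16K}$. By Step 3, $n - W = O(W/K^2)$, and thus $w(n) < 0$.

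Each $u_j$ is a linear combination of $5^n$, $n5^n$, and $(3\pm4i)^n$. So $w$ is a linear combination of $n^e 25^n$ with $e \leq 2$, of $n^e(15\pm20i)^n$ with $e \leq 1$, and of $(-7\pm24i)^n$. Hence, it satisfies the stated polynomial. Let $\vect{x}_0$ be $(w(0),\ldots,w(8))$, multiplied by a positive common denominator. The loop is non-terminating from $\vect{x}_0$ iff $w(n) \geq 0$ for all $n \in \NN$, i.e., iff \eqref{eq:ma} has no solution.
\end{proof}

\section{Remaining Proofs for Sect.~\ref{sec:criterion}}

\begin{proof}[Proof of the last claim of Thm.~\ref{thm:main}]
We obtain $\PP_1$ by applying $U$ to $1,x_1,\ldots,x_d$ until the span no longer grows. This yields $\PP_D$ and $\chi_D$. Conjugates, moduli, and multiplicities of the roots are computable. So are the multiplicative relations between their directions \cite[Thm.~3.1]{ow14}. Hence, Def.~\ref{def:wild} can be checked.
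\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:generic}]
Let $\up(\vect{x}) = A\vect{x} + \vect{a}$, let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $A$, and let $\lambda_0 = 1$. Then $\chi_1$ divides $\prod_{i=0}^d (X-\lambda_i)$.

A leading rotating root is an algebraic integer and not a root of unity. So its modulus exceeds $1$ by Kronecker's theorem. Both \ref{w:two} and \ref{w:jordan} require at least four roots of that modulus, counted with multiplicity and including complex conjugates. Thus, $1$-wild updates have $d \geq 4$.

Now take the product of $\lambda_i\lambda_j - \lambda_k\lambda_l$ over all ordered pairs of distinct multisets $\{i,j\},\{k,l\}$ of indices from $\{0,\ldots,d\}$. It is symmetric in $\lambda_1,\ldots,\lambda_d$, so it is a polynomial in the entries of $A$. It does not vanish if $A$ is diagonal with distinct primes. Hence, the proportion of matrices where it vanishes tends to $0$. For all other matrices, the $\lambda_i$ are distinct, and $\lambda\overline{\lambda} = \mu\overline{\mu}$ implies $\mu \in \{\lambda,\overline{\lambda}\}$. This excludes \ref{w:two} and \ref{w:jordan}.
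\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:all}]
The polynomial $\chi_D$ is the least one that is satisfied by all sequences $p(\up^n(\vect{x}_0))$ with $p \in \PP_D$. For $n \geq \deg\chi_1$, these are linear combinations of $D$-fold products of exponential polynomials whose bases are roots of $\chi_1$. So every non-zero root of $\chi_D$ is a product of non-zero roots of $\chi_1$, and none is repeated if $j(\up) = 0$. If $r(\up) = 0$, then no root is rotating. If $r(\up) = 1$ and $j(\up) = 0$, then no two directions are independent and no root is repeated. In both cases, $\up$ is $D$-tame for all $D$.

For the converse, we first note that every product of $D$ non-zero roots of $\chi_1$ is a root of $\chi_D$, since products of complex eigenvectors of $U$ are eigenvectors. It is repeated if one factor $\mu$ is repeated. Indeed, let $Up = \mu p + p_0$ and $Up_0 = \mu p_0 \neq 0$, and let $q$ be an eigenvector for the product $\nu$ of the other factors. Then $(U-\mu\nu)(pq) = \nu p_0q$ is a non-zero eigenvector for $\mu\nu$.

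Let $\lambda_1,\ldots,\lambda_s$ be the non-zero roots of $\chi_1$, let $e_i$ be the number of these roots with modulus at most $|\lambda_i|$, and let $\tau = \prod_i \lambda_i^{2e_i}$. Then $\tau$ is a positive real number. Every Galois automorphism $\sigma$ permutes the $\lambda_i$. By the rearrangement inequality, $|\sigma(\tau)| \leq \tau$, with equality only if $|\sigma(\lambda_i)| = |\lambda_i|$ for all $i$. So for every product $\nu$ of the $\lambda_i$, the number $\tau^M\nu$ has no larger conjugate once $M$ is large.

If $r(\up) \geq 2$, then choose roots $\lambda,\mu$ of $\chi_1$ with independent directions. For large $M$ and suitable $D$, the numbers $\tau^M\lambda^2\mu\overline{\mu}$ and $\tau^M\lambda\overline{\lambda}\mu^2$ are leading roots of $\chi_D$ of equal modulus that satisfy \ref{w:two}. If $r(\up) = j(\up) = 1$, then choose a rotating root $\lambda$ of $\chi_1$. For large $M$ and suitable $D$, the root $\tau^M\lambda$ of $\chi_D$ is leading, rotating, and repeated. So \ref{w:jordan} holds.

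The complexity claims follow from Thm.~\ref{thm:main}, since $\PP_D$ contains all polynomials of degree at most $D$ and the degrees in $\PP_{2D}$ are bounded.
\end{proof}

\end{document}
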